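# The exact outlier threshold for identifying a nondegenerate polynomial recurrence from one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

One corrupted value of a recurrence of order $p$ enters $p+1$ one-step residuals, so a small fraction of outliers can leave no regression row intact. We determine how much contamination the record itself can bear. Take a real polynomial recurrence of any order and of degree at least two that satisfies three explicit nondegeneracy conditions, and an orbit that obeys no linear recurrence. A sufficiently long record identifies the recurrence, among those of no larger order and degree, under any fixed fraction of arbitrary outliers below $1/2$. The only exception is a recurrence that is odd about a point, whose threshold is $1/4$. Both values are sharp. For almost every coefficient vector, the value $1/2$ applies to every orbit that is not eventually periodic. For long bounded records whose empirical law is close to an exciting law, an arctangent criterion with fitted states attains the threshold, with coefficient error proportional to the noise level. The unweighted one-step criterion loses exact recovery above $1/(p+2)$ when all lags are present. The stability constants and the record length required without inputs are not explicit.

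**Keywords.** Nonlinear recurrences, Robust identification, Breakdown point, Arctangent loss, Model selection, Algebraic dynamics.

**2010 Mathematics Subject Classification.** 93B30, 62F35, 37M10, 37P55.

## 1. Introduction

A robust fit of a recurrence can fail because the contaminated record no longer determines the dynamics, or because the criterion discards information that the record still holds. At order $p$, a fraction $1/(p+1)$ of outliers can spoil every regression row, so row-by-row analysis cannot separate these causes. Tola et al. [16] enclose the global minimum of the one-step arctangent (GLDM) criterion and verify its growth condition for a clean contracting recurrence. They make no corresponding claim for contaminated records or for a breakdown point. We ask how much contamination any method can tolerate, and whether an arctangent criterion reaches that limit.

Tran and Ward [17] recover Lorenz-like flows from $N$ states and derivatives, of which $O(N^{1/(1+\eta)})$ are corrupted. Related work treats polynomial regression on dependent data, linear autoregressions and randomly timed attacks [3, 9, 11, 12, 13]. Uniqueness from an uncorrupted trajectory is studied in [14]. For linear recurrences the worst-case correctable fraction is of order $1/p$, although positive characteristic roots allow more [7, 10]. The closest algebraic result is due to Ghioca, Tucker and Zieve [8]: two nonlinear univariate polynomials of equal degree have a common iterate if two of their orbits share infinitely many points. It essentially covers the qualitative part of our problem for $p=1$. We know of no earlier determination of the threshold for nonlinear recurrences of higher order.

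The central result, Theorem 3.3, concerns a nondegenerate recurrence and an orbit that obeys no linear recurrence. If another recurrence of no larger order and degree has an orbit agreeing with it at a positive density of times, then the two recurrences coincide or differ by an alternating reflection. The competitor needs no nondegeneracy assumption, and neither orbit needs to be bounded or mixing. The proof uses an argument of Bell, Ghioca and Tucker [2] to pass to a function field. There the orbit has exponentially growing height, while repeated agreement forces the difference of the two orbits to have at most linear height. The two rates are compatible only through an exact symmetry.

Theorem 4.2 converts this into the sharp thresholds $1/2$ and $1/4$ for finite records. Theorem 5.2 attains them with an arctangent criterion for bounded noisy records under an excitation condition, which also covers random known inputs. That criterion supports certified model comparisons in the sense of [16].

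## 2. Identification problem and nondegeneracy

2.1. **Recurrences, orbits and rank.** Fix $p\ge1$ and $d\ge2$. Let $\mathcal P$ be the space of real polynomials of degree at most $d$ in $\xi=(\xi_1,\dots,\xi_p)$. It has dimension $q=\binom{p+d}{d}$ and carries the Euclidean coefficient norm. For a field $K\supset\mathbb R$, write $\mathcal P_K$ for the corresponding space over $K$.

Sequences are indexed by $t\ge1-p$, and $\mathbf y_t=(y_t,\dots,y_{t-p+1})$. An *orbit* of $f$ is a sequence with

$$y_{t+1}=f(\mathbf y_t),\qquad t\ge0. \tag{2.1}$$

Its *rank* is the rank of its infinite Hankel matrix. The rank is finite exactly when the sequence obeys a linear recurrence with constant coefficients. Deleting finitely many terms does not affect this property. A bounded sequence of finite rank is a finite sum of sinusoids plus a decaying transient.

2.2. **Nondegenerate and symmetric recurrences.** Introduce variables $\xi_0,\xi_1,\dots$, and let $\mathsf S$ be the substitution $\xi_j\mapsto\xi_{j+1}$. Every polynomial in these variables has a unique expansion

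$$P=P(0)+\sum_m P_m(\mathsf S)\,m, \tag{2.2}$$

where $m$ runs over the monomials divisible by $\xi_0$ and each $P_m$ is a univariate polynomial. Put $r=\xi_0-f$. We call $f\in\mathcal P$ *nondegenerate* if the following hold.

- **(N1)** The coefficient $c$ of $\xi_1^d$ is nonzero, and $f$ depends on $\xi_p$.
- **(N2)** The polynomials $r_m$ have no common complex root.
- **(N3)** No $\lambda\in\mathbb C$ satisfies $\sum_{j=1}^p\lambda^j\partial_jf\equiv1$.

These conditions hold if $f$ depends on $\xi_p$ and has top-degree part $c\xi_1^d$ with $c\ne0$. This covers every nonlinear first-order polynomial recurrence and the Hénon recurrences. For $p\ge2$ they also hold if $\xi_1^d$ and $\xi_1^{d-1}\xi_p$ both occur and the top-degree part has linearly independent partial derivatives. In both cases $r_{\xi_0}(0)=1$ and another $r_m$ is a nonzero multiple of $\mathsf S$, which gives (N2). Comparing terms of degree $d-1$ gives (N3).

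Neither (N2) nor (N3) can simply be dropped. An orbit of a univariate polynomial $\phi$ is also an orbit of $\phi(\xi_1)+\kappa\{\xi_1-\phi(\xi_2)\}$ for every $\kappa$, and these recurrences violate (N2) when $\kappa\neq0$. For $p\ge2$, the recurrence $\xi_p+\phi(\xi_1+\dots+\xi_p)$ violates (N3). Adding a constant to every $p$th term of one of its orbits produces an orbit of a different recurrence.

We call $f$ *symmetric* if $f(b\mathbf 1-\xi)=b-f(\xi)$ for some real $b$. Under (N1) this requires odd $d$. Define

$$\varepsilon_*=\begin{cases}1/4,&f\text{ symmetric},\\ 1/2,&\text{otherwise},\end{cases}\qquad \alpha_*=1-2\varepsilon_*. \tag{2.3}$$

**Proposition 2.1** (Typical coefficients)**.** *Lebesgue-almost every $f\in\mathcal P$ is nondegenerate and not symmetric, and has only countably many orbits of finite rank, all eventually periodic.*

*Proof.* The sufficient conditions above fail only on a proper algebraic subset. Symmetric polynomials are translates of odd polynomials, so they form a family of dimension less than $q$.

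For complex $f$, let $E_n(f)\subset\mathbb C^p$ be the set of initial states whose orbits have rank at most $n$. Hankel minors show that this condition is Zariski closed jointly in $f$ and the state. The state map $\Phi(z)=(f(z),z_1,\dots,z_{p-1})$ sends $E_n(f)$ into itself.

For $f^0=\xi_p^d$, every orbit starting on the sphere $\|z\|_\infty=2$ has a doubly exponentially growing subsequence, and hence infinite rank. By compactness, $E_n(f)$ misses this sphere for all $f$ in a neighborhood of $f^0$.

Shrink the neighborhood so that $|f(z)-z_p^d|\le0.1(0.9)^d\max\{1,\|z\|_\infty\}^d$. Put $M=\max\{3/2,\|\Phi(z)\|_\infty\}$. If $|z_p|>0.9M$, then
$$M\ge|f(z)|\ge0.9|z_p|^d\ge0.729M^2>M,$$
which is impossible. Thus $|z_p|\le0.9M$, and every backward orbit eventually stays in $\|z\|_\infty<2$.

The map $\Phi$ is finite because $\xi_p^d$ occurs in $f$. It therefore sends top-dimensional irreducible components of $E_n(f)$ onto such components. If $E_n(f)$ is infinite, some component $V$ of positive dimension satisfies $\Phi^\ell(V)=V$ for some $\ell\ge1$. Taking backward orbits shows that $V$ meets $\|z\|_\infty<2$. Since $V$ is connected and unbounded, it meets the sphere, a contradiction.

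The set of $f$ with infinite $E_n(f)$ is constructible and misses an open set. It therefore lies in a proper algebraic subset, whose real points have measure zero. Finally, a finite forward-invariant set consists of eventually periodic states. Take the union over $n$. □

2.3. **Finite and infinitesimal variations.** Stability requires us to treat competing orbits and linearized competitors together. For a scalar $s$ and a polynomial $h$ of degree at most $d$, put $g=f+sh$ and

$$\Gamma_{s,h}(\xi,\eta)=h(\xi)+\frac{g(\xi+s\eta)-g(\xi)}{s}. \tag{2.4}$$

This is a polynomial in all its arguments, and $\Gamma_{0,h}=h+\nabla f\cdot\eta$. A *variation* along a sequence $y$ is a triple $(s,h,\delta)$ with

$$\delta_{t+1}=\Gamma_{s,h}(\mathbf y_t,\boldsymbol\delta_t),\qquad t\ge0. \tag{2.5}$$

If $y$ is an orbit of $f$ and $s\ne0$, then (2.5) says that $y+s\delta$ is an orbit of $g$. The same equation results when a common input is added to both recurrences. A variation is *trivial at time $t$* if $h=0$ and $\boldsymbol\delta_t=0$. It is then trivial at all later times.

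**Lemma 2.2** (Exact symmetries are periodic)**.** *Assume (N3), and work over any field containing $\mathbb R$. Let $h_t$ have period $\nu$ in $t$, and suppose that*

$$\Gamma_{s,h_t}(\xi,\boldsymbol\delta_t)=\delta_{t+1}\quad\text{identically in }\xi \tag{2.6}$$

*for $t_0\le t<t_1$. Then $\delta_{t+\nu}=\delta_t$ for $t_0+p<t\le t_1-\nu$.*

*Proof.* Put $\eta_t=\delta_{t+\nu}-\delta_t$. We claim that

$$\nabla f(\xi)\cdot\boldsymbol\eta_t=\eta_{t+1},\qquad t_0\le t<t_1-\nu. \tag{2.7}$$

For $s=0$, subtract two instances of (2.6). For $s\ne0$, equation (2.6) reads $g_t(\xi+s\boldsymbol\delta_t)=f(\xi)+s\delta_{t+1}$, where $g_t=f+sh_t$. Comparing times $t$ and $t+\nu$ gives $f(\xi+s\boldsymbol\eta_t)=f(\xi)+s\eta_{t+1}$. By iteration this holds with $s$ replaced by any positive integer multiple of $s$, and hence by an indeterminate. Differentiation gives (2.7).

Expand $1-\sum_j\lambda^j\partial_jf(\xi)$ in monomials of $\xi$, with coefficients $Q_i(\lambda)$ of degree at most $p$. If $\Lambda$ is the lag operator, (2.7) says that $(Q_i(\Lambda)\eta)_t=0$ for $t_0<t\le t_1-\nu$. By (N3) the $Q_i$ have no common root, so two linear combinations of them are coprime. Thus $\sum_iU_iQ_i=1$ with $\deg U_i\le p$. Apply this identity to $\eta$. □

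## 3. Rigidity under agreement of positive density

From now on $f$ is nondegenerate. In this section, sequences and competitors take values in a real closed field $R\supset\mathbb R$ with algebraic closure $k$. This generality supplies the uniformity needed in Section 4.

3.1. **Passage to a function field.** The first paragraph of the next proof is the argument of [2, Proposition 3.1].

**Lemma 3.1** (An algebraic family of orbits)**.** *Let $y$ be an orbit of infinite rank and $(s,h,\delta)$ a variation along it. Suppose a polynomial $P$ vanishes at $(\mathbf y_t,\boldsymbol\delta_t)$ on a set of times of positive upper density. After deletion of finitely many initial terms, there are an irreducible affine variety $W$ over $k$, a point $z\in W$, an integer $\ell\ge1$ and sequences $Y,\Delta$ of regular functions on $W$ such that:*

1. *$Y$ is an orbit of $f$, $(s,h,\Delta)$ is a variation along it, and $(Y_t,\Delta_t)(z)=(y_t,\delta_t)$;*
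2. *$P(\mathbf Y_{n\ell},\boldsymbol\Delta_{n\ell})=0$ for all $n\ge0$;*
3. *the functions $Y_t$ span an infinite-dimensional space over $k$.*

*Proof.* Equations (2.1) and (2.5) define a polynomial self-map $\Psi$ of $k^{2p}$. Among the Zariski-closed subsets of $\{P=0\}$ visited with positive upper density, choose a minimal one $W$. It is irreducible because upper density is subadditive. Visits followed by a gap longer than $n$ have upper density at most $1/n$. Hence, for some $\ell\geq1$, the set $W\cap\Psi^{-\ell}(W)$ is also visited with positive upper density. Minimality gives $\Psi^\ell(W)\subset W$.

Start time at a visit $z$, and define $Y_t,\Delta_t$ by restricting the coordinates of the iterates of $\Psi$ to $W$. This gives properties 1 and 2. Pullback by $\Psi^\ell$ is linear and sends $Y_t$ to $Y_{t+\ell}$. If the span were finite-dimensional, the Cayley–Hamilton theorem would give a linear recurrence for $Y$, and hence for $y$. □

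Let $K=k(W)$, and choose a normal projective model of $K$. Each prime divisor $v$, called a *place*, defines a non-Archimedean absolute value $|\varphi|_v=\exp(-\deg v\cdot\operatorname{ord}_v\varphi)$, which is trivial on $k$. Put $\operatorname{ht}(\varphi)=\sum_v\log^+|\varphi|_v$. Height is subadditive under sums and products, and the product formula [4, Section 1.4] gives

$$\bigl|\log|\varphi|_v\bigr|\le\operatorname{ht}(\varphi),\qquad\varphi\ne0. \tag{3.1}$$

Moreover, if $M_v=1$ for all but finitely many $v$, the functions with $|\varphi|_v\le M_v$ for all $v$ form a finite-dimensional space over $k$.

We use an escape dichotomy familiar from canonical heights [5]. Let $X$ be an orbit over $K$ of $g\in\mathcal P_k$, whose $\xi_1^d$-coefficient $c'$ is nonzero. Put $M_v=\max\{1,|X_0|_v,\dots,|X_{1-p}|_v\}$. Either $|X_t|_v\le M_v$ for all $t$, or there is a first time at which this fails. From that time on, $c'X_t^d$ strictly dominates every other term of $g(\mathbf X_t)$. Thus

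$$|X_{t+1}-c'X_t^d|_v<|X_t|_v^d,\qquad\log|X_t|_v=\gamma d^t,\quad\gamma>0. \tag{3.2}$$

In the second case we say that $X$ *escapes* at $v$. By property 3, $Y$ escapes at some place.

3.2. **Relations of small height.**

**Lemma 3.2** (No relation along an escaping orbit)**.** *Let $H_t\in\mathcal P_K$ have coefficients of height $O(t)$. For all large $t$, the equation $H_t(\mathbf Y_t)=0$ implies $H_t=0$.*

*Proof.* Suppose $H=H_t$ vanishes at $\mathbf Y_t$. The substitution $\xi_j=Y_{t+1-j}$ annihilates $H$ and every $\mathsf S^ir$ with $0\le i\le t$. Write $H_*$ and $r_*$ for the components belonging to $m=\xi_0$ in (2.2). Since $r_*(0)=1$ and $H_*(0)=0$, there is a polynomial $U$ with
$$\deg U\le2p,\qquad U(0)=0,\qquad Ur_*\equiv H_*\pmod{\mathsf S^{2p+1}}.$$
Put $G=H-U(\mathsf S)r$. It is a polynomial of degree at most $d$ in $\xi_1,\dots,\xi_{3p}$, with coefficients of height $O(t)$. It vanishes under the substitution and has no linear term $\xi_j$ with $j\le2p$.

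Give $\xi_j$ the weight $d^{-j}$. By uniqueness of finite base-$d$ expansions, distinct monomials of degree at most $d$ have distinct weights, except for the pairs $\xi_j,\xi_{j+1}^d$. If $G$ contains a monomial of weight at least $d^{-2p}$, it therefore has a unique monomial of largest weight. At a place where $Y$ escapes, (3.1) and (3.2) show that the logarithmic size of this term exceeds that of every other term by at least $\gamma d^{t+1-3p}-O(t)$. For large $t$ the sum cannot vanish.

Consequently $G$ contains no monomial $\mathsf S^jm$ with $j\le2p$. Thus $H_m\equiv Ur_m$, and so $H_mr_*\equiv H_*r_m$, modulo $\mathsf S^{2p+1}$. Both sides of the last congruence have degree at most $2p$, so they are equal.

By (N2), write $\sum_mV_mr_m=1$ and put $V=\sum_mV_mH_m$. Then $Vr_*=H_*$. It follows that $V(0)=0$ and $H_m=Vr_m$ for every $m$, so $H-V(\mathsf S)r$ is constant. If $V\ne0$, its degree $e$ is positive, and $V(\mathsf S)r$ involves $\xi_{p+e}$ by (N1). But $H$ does not involve that variable. Hence $H$ is constant, and therefore zero. □

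3.3. **Classification of competitors.**

**Theorem 3.3** (Rigidity)**.** *Let $f$ be nondegenerate, and let $y$ be an orbit of $f$ over $R$ of infinite rank.*

*(a) If $H\in\mathcal P_R$ is nonzero, the set $\{t:H(\mathbf y_t)=0\}$ has density zero.*

*(b) Let $(s,h,\delta)$ be a variation over $R$ for which $\{t:\delta_t=0\}$ has positive upper density. Then one of the following holds.*

- *The variation is eventually trivial.*
- *The recurrence $f$ is symmetric and $s\ne0$. For all large $t$, the term $x_t=y_t+s\delta_t$ equals $y_t$ for one parity of $t$ and $b-y_t$ for the other. The zeros of $\delta$ have density $1/2$.*

*Proof.* For (a), apply Lemma 3.1 to the zero variation with $P=H$, and then Lemma 3.2. For (b), apply Lemma 3.1 so that $\Delta_{n\ell}=0$ for all $n$. At a place where $Y$ escapes, we omit the subscript $v$ and write $\varphi\equiv\psi$ for $|\varphi-\psi|<1$. All estimates at such a place concern large $t$.

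*Leading coefficients when $s\ne0$.* The sequence $X=Y+s\Delta$ is an orbit of $g=f+sh$. Let $c'$ be the $\xi_1^d$-coefficient of $g$. If $c'=0$, then $m_t=\max_{i\le t}\log^+|X_i|$ satisfies $m_{t+1}\le(d-1)m_t+m_{t-1}$. The positive root of $\lambda^2=(d-1)\lambda+1$ is smaller than $d$, which contradicts $X_{n\ell}=Y_{n\ell}$ and (3.2).

Thus $c'\ne0$. The dichotomy and the agreement at multiples of $\ell$ now show that $X$ and $Y$ escape at the same places.

At such a place put $\chi_t=X_t/Y_t$ and $\zeta=c'/c\in R$. Starting from $\chi_{n\ell}=1$, equation (3.2) gives
$$\chi_{n\ell+j}\equiv\zeta^{1+d+\dots+d^{j-1}}.$$
Taking $j=\ell$ shows that $\zeta$ is a root of unity. Either $\zeta=1$, or $\zeta=-1$ with $d$ odd and $\ell$ even. In both cases $\chi_t\equiv\zeta^t$.

If $\zeta=1$, put $h_t=h$ and $\nu=1$. If $\zeta=-1$, put $\nu=2$, replace $s$ by $1$, and replace $\Delta_t$ by $(-1)^tX_t-Y_t$. Define
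$$h_t(\xi)=(-1)^{t+1}g\bigl((-1)^t\xi_1,(-1)^{t-1}\xi_2,\dots\bigr)-f(\xi).$$
The new $\Delta$ still vanishes at multiples of $\ell$. Since $d$ is odd, the degree-$d$ part of $h_t$ does not depend on $t$.

*Leading coefficients when $s=0$.* Put $h_t=h$ and $\nu=1$. Let $c_h$ be the $\xi_1^d$-coefficient of $h$, and now put $\chi_t=\Delta_t/Y_t$. Then
$$\chi_{t+1}=\frac{h(\mathbf Y_t)}{Y_{t+1}}+\sum_{j=1}^p\frac{\partial_jf(\mathbf Y_t)\,Y_{t+1-j}}{Y_{t+1}}\,\chi_{t+1-j}.$$
All the fractions have absolute value at most one, so $\chi_t$ is bounded. The first fraction tends to $c_h/c$, the one with $j=1$ tends to $d$, and the others tend to zero. Hence $\chi_{t+1}\equiv d\chi_t+c_h/c$. Since $\chi_{n\ell}=0$ for every $n$, we obtain $c_h(1+d+\dots+d^{\ell-1})=0$. Thus $c_h=0$ and $\chi_t\equiv0$.

In every case we have reached the following situation:

- $\Delta_{t+1}=\Gamma_{s,h_t}(\mathbf Y_t,\boldsymbol\Delta_t)$ and $\Delta_{n\ell}=0$;
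- $h_t$ has period $\nu$, and its degree-$d$ part is independent of $t$ and omits $\xi_1^d$;
- $|\Delta_t|<|Y_t|$ for large $t$ at each place where $Y$ escapes.

*The difference is bounded at escaping places.* Expanding (2.4) gives

$$\Delta_{t+1}=h_t(\mathbf Y_t)+\sum_{j=1}^pA_{t,j}\Delta_{t+1-j},\qquad|A_{t,j}|\le|A_{t,1}|=|Y_t|^{d-1}. \tag{3.3}$$

Indeed, each $A_{t,j}$ is a polynomial of degree at most $d-1$ in $(\mathbf Y_t,\boldsymbol\Delta_t)$ with coefficients in $k$. The argument $Y_t$ is strictly the largest, and $A_{t,1}$ contains the term $dcY_t^{d-1}$.

A monomial of degree at most $d-2$ in $\xi_1$ has size at most $|Y_t|^{d-2+2/d}\le|Y_t|^{d-1}$. If $h_t$ contains a monomial $\xi_1^{d-1}\xi_i$ with $i\ge2$, take the least such $i$ and put $\beta_t=|Y_{t+1-i}|$. Then $|h_t(\mathbf Y_t)|=\beta_t|Y_t|^{d-1}$. Otherwise put $\beta_t=1$, so that $|h_t(\mathbf Y_t)|\le\beta_t|Y_t|^{d-1}$. In both cases $1\le\beta_t\le\beta_{t+1}\le|Y_t|$.

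Suppose that for some large $t$,

$$|\Delta_t|>\max\{\beta_t,|\Delta_{t-1}|,\dots,|\Delta_{t-p+1}|\}. \tag{3.4}$$

Then (3.3) gives $|\Delta_{t+1}|=|Y_t|^{d-1}|\Delta_t|>\max\{|Y_t|,|\Delta_t|\}$. So (3.4) holds at $t+1$ and at all later times, contradicting $\Delta_{n\ell}=0$. By induction, $|\Delta_t|\le\max\{C,\beta_t\}$ for a constant $C$.

If the monomial $\xi_1^{d-1}\xi_i$ is present, then $\beta_t$ increases strictly to infinity, so $|\Delta_t|\le\beta_t$ eventually. At a large multiple $t$ of $\ell$ we have $\Delta_t=0$, and the first term of (3.3) dominates. Hence
$$|\Delta_{t+1}|=\beta_t|Y_t|^{d-1}>|Y_t|\ge\beta_{t+1},$$
a contradiction. Thus $\beta_t=1$, and $\Delta$ is bounded at this place.

*The difference has linear height.* Consider a place where $Y$ does not escape. If $s\ne0$, then $X$ is also bounded there, and so is $\Delta$. If $s=0$, then $\Delta$ solves an inhomogeneous linear recurrence with bounded coefficients, so $\log^+|\Delta_t|_v=O(t)$. At all but finitely many places the initial values, and hence all values, have absolute value at most one. Therefore $\operatorname{ht}(\Delta_t)=O(t)$.

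*The exact symmetry.* Apply Lemma 3.2 to $H_t(\xi)=\Gamma_{s,h_t}(\xi,\boldsymbol\Delta_t)-\Delta_{t+1}$, and evaluate at $z$. This gives (2.6) for all large $t$, with $\delta_t=\Delta_t(z)$. By Lemma 2.2, $\delta$ eventually has period $\nu$.

If $\nu=1$, then $\delta$ is eventually zero, and (2.6) gives $h=0$.

If $\nu=2$, the modified $\delta$ is eventually zero at even times and equal to a constant $-b$ at odd times. Thus $x_t$ equals $y_t$ and $b-y_t$ alternately. For the two parities, (2.6) becomes
$$g(\xi_1,b-\xi_2,\xi_3,\dots)=b-f(\xi),\qquad g(b-\xi_1,\xi_2,b-\xi_3,\dots)=f(\xi).$$
Together these give $f(b\mathbf 1-\xi)=b-f(\xi)$. This is a system of real polynomial equations in $b$, so a solution in $R$ implies a real solution. Finally, (a) shows that $y_t=b/2$ only on a set of density zero, which gives the stated density. □

## 4. Exact recovery from finite records

4.1. **Uniformity over orbits and competitors.**

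**Proposition 4.1** (Finite windows)**.** *Let $f$ be nondegenerate, $\alpha>\alpha_*$ and $\beta>0$. There is $L_0$ such that the following hold for every $L\ge L_0$ and every real orbit $y$ of infinite rank.*

*(a) Every nonzero $H\in\mathcal P$ vanishes at fewer than $\beta L$ of the states $\mathbf y_1,\dots,\mathbf y_L$.*

*(b) Every real variation with at least $\alpha L$ zeros among $\delta_1,\dots,\delta_L$ is trivial at time $L$.*

*Proof.* Suppose (b) has counterexamples of lengths $L_n\to\infty$, and fix $\alpha'\in(\alpha_*,\alpha)$. In the $n$th example, let $j_n$ minimize
$$\#\{1\le t\le j:\delta_t=0\}-\alpha'j,\qquad0\le j\le L_n.$$
This function starts at zero, ends at or above $(\alpha-\alpha')L_n$, and increases by at most one per step. Hence $L_n-j_n\to\infty$. After time is restarted at $j_n$, every initial segment of length $i\le L_n-j_n$ contains at least $\alpha'i$ zeros.

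Take the ultraproduct of the restarted examples along a nonprincipal ultrafilter. By Łoś's theorem [6], we obtain an orbit of $f$ and a variation over a real closed field $R\supset\mathbb R$. Its zero set has lower density at least $\alpha'$. It is not trivial at any finite time, since otherwise some example would be trivial at time $L_n$.

The limiting orbit has infinite rank. Indeed, the Hankel minors of a given size are polynomials in the initial state, and finitely many of them generate the same ideal as all of them. One of these finitely many is nonzero on a set of indices in the ultrafilter. We have contradicted Theorem 3.3(b).

The same construction, with $\beta/2$ in place of $\alpha'$, derives (a) from Theorem 3.3(a). □

**Theorem 4.2** (The exact outlier threshold)**.** *Let $f$ be nondegenerate and $0\le\varepsilon<\varepsilon_*$. There is $N_0=N_0(f,\varepsilon)$ with the following property. Let $N\ge N_0$, let $y$ be any real orbit of $f$ of infinite rank, and let $\tilde y$ differ from $(y_1,\dots,y_N)$ in at most $\varepsilon N$ positions. Then $f$ is the only member of $\mathcal P$ with a real orbit that differs from $\tilde y$ in at most $\varepsilon N$ of these $N$ positions.*

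*For $\varepsilon=\varepsilon_*$, every such $y$ and every multiple $N$ of four, uniqueness fails for some $\tilde y$.*

*Proof.* A competing orbit $x$ of $g$ agrees with $y$ at no fewer than $(1-2\varepsilon)N$ times, and $1-2\varepsilon>\alpha_*$. Proposition 4.1(b), applied to $(1,g-f,x-y)$, gives $g=f$.

For sharpness, if $f$ is not symmetric, take $x=y/2$. This is an orbit of $g(\xi)=f(2\xi)/2$. If $f$ is symmetric, take $x_t=y_t$ at even times and $x_t=b-y_t$ at odd times. This is an orbit of $g(\xi)=f(b-\xi_1,\xi_2,b-\xi_3,\dots)$.

In both cases the $\xi_1^d$-coefficient changes, so $g\ne f$. The two records differ in at most $2\varepsilon_*N$ positions. Let $\tilde y$ follow $x$ on half of these positions and $y$ elsewhere. □

Proposition 4.1 also covers missing data. If $f$ is not symmetric, any fixed positive fraction of a sufficiently long record determines it, even when no two retained values are consecutive.

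4.2. **Recurrences with known inputs.** Consider $y_t=u_t+f(\mathbf y_{t-1})$ with observed inputs $u_t$. Call a sequence *free* if its terms are algebraically independent over the field generated by the coefficients of $f$. This holds almost surely when all finite-dimensional distributions of $y$ have densities. For free sequences, a dimension count in the spirit of Sontag [15] gives an explicit bound, and the symmetric exception disappears.

**Proposition 4.3** (Boundedly many agreements under free inputs)**.** *Let $f$ be nondegenerate and $y$ free. Every real variation along $y$ with at least $(p+q+2)(3p+1)$ zeros among $\delta_1,\dots,\delta_L$ is trivial at time $L$.*

*Proof.* Let $K_t$ be the field generated by $s$, the coefficients of $f$ and $h$, the entries of $\boldsymbol\delta_0$, and the $y_i$ with $i\le t$. Then $\delta_{t+1}\in K_t$. Counting transcendence degrees shows that $y_t$ is transcendental over $K_{t-1}$ for all but at most $p+q+1$ times $t\ge1$.

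Some run of consecutive nonexceptional times in $[1,L]$ therefore contains more than $3p$ zeros. Let it begin at $t_0+1$, and let $t'<t_1$ be its last two zeros. Then $t'\ge t_0+3p$. Put $E=K_{t_0}$.

For $j\ge2$, let $h_j$ and $g_j$ be the coefficients of $\xi_1^{d-1}\xi_j$ in $h$ and $g=f+sh$, with $h_2=0$ if $p=1$. Let $h_0$ be the coefficient of $\xi_1^{d-1}$ in $h$. Within the run, regard $\delta_{t+1}$ as a polynomial in $y_t$ over $K_{t-1}$. Since $\delta_{t_1}=0$, the polynomial $h$ has no $\xi_1^d$ term. The coefficient of $y_t^{d-1}$ in $\delta_{t+1}$ is then

$$\omega_t=dc\,\delta_t+h_0+\sum_{j=2}^p\bigl(g_j\delta_{t+1-j}+h_jy_{t+1-j}\bigr), \tag{4.1}$$

and $\omega_{t_1-1}=0$.

If $\omega_{t+1}\in E$ and $t>t_0$, then (4.1) gives $dc\,\delta_{t+1}+h_2y_t\in K_{t-1}$. Thus $\omega_t$ equals $-h_2/(dc)$ when $d=2$ and zero otherwise. Backward induction gives $\omega_t\in E$ for $t_0<t<t_1$.

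Suppose some $h_i$ with $i\ge2$ is nonzero, and take the least such $i$. Forward induction in (4.1) gives
$$dc\,\delta_t+h_iy_{t+1-i}\in E(y_u:u\le t-i),\qquad t_0<t<t_1.$$
This contradicts $\delta_{t'}=0$. So all these $h_i$ vanish, and (4.1) gives $\delta_t\in E$ for $t\le t_1$.

For $t_0+p\le t<t_1$, the entries of $\mathbf y_t$ are algebraically independent over $E$, so (2.6) holds. Lemma 2.2 gives $\delta_t=\delta_{t_1}=0$ for $t_0+2p<t\le t_1$. In particular $\boldsymbol\delta_{t_1-1}=0$, and (2.6) gives $h=0$. □

A noise-free driven record of this kind therefore determines $f$ under $N/2-O(pq)$ arbitrary output errors.

4.3. **The limit of one-step fitting.** The unweighted criterion of [16] is

$$F_a(g)=\sum_{t=1}^N\rho_a\bigl(\tilde y_t-g(\tilde{\mathbf y}_{t-1})\bigr),\qquad\rho_a(w)=\arctan(|w|/a).$$

**Proposition 4.4** (Loss of exact recovery)**.** *Let $f$ be nondegenerate, depend on all $p$ lags, and lie in the interior of a coefficient box $B$. Let $y$ be an orbit of infinite rank and $\varepsilon>1/(p+2)$. For each large $N$, one can replace at most $\varepsilon N$ values so that the global minimizers of $F_a$ on $B$ avoid a fixed neighborhood of $f$ for all sufficiently small $a$.*

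*Proof.* We may assume $\varepsilon\le1/(p+1)$. Put $n=\lfloor\varepsilon N\rfloor$ and $g=f+\kappa\xi_1$. At the times $t=1+(p+1)i$ with $0\le i<n$, replace $y_t$ by $y_t+\kappa y_{t-1}$. Then $g$ fits these $n$ rows exactly.

The residual of $f$ in row $t+j$ is a polynomial in $\kappa$. Its derivative at zero is $y_{t-1}$ for $j=0$, and $-y_{t-1}\partial_jf(\mathbf y_{t+j-1})$ for $1\le j\le p$. By Theorem 3.3(a), only $o(N)$ of these derivatives vanish. For all but finitely many small $\kappa$, the recurrence $f$ thus has at least $(p+1)n-o(N)>N-n$ nonzero residuals.

These residuals stay away from zero on a neighborhood of $f$. As $a\to0$, each contributes a loss tending to $\pi/2$ uniformly there, whereas $F_a(g)\le(N-n)\pi/2$. □

The failure concerns global minimizers, so a tighter enclosure of $F_a$ cannot remove it.

## 5. Noisy records and certified comparisons

5.1. **An arctangent criterion with fitted states.** Fix a compact interval $I$ and a compact box $B\subset\mathcal P$ containing $f$. A *record* consists of states $y_{1-p},\dots,y_N\in I$, known inputs $u_t$, which may be zero, and observations $\tilde y_1,\dots,\tilde y_N$. The observations are arbitrary on an unknown set $O$. The noise level is

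$$\sigma=\frac1N\sum_{t=1}^N|y_t-u_t-f(\mathbf y_{t-1})|+\frac1N\sum_{t\notin O}|\tilde y_t-y_t|. \tag{5.1}$$

No independence or symmetry of the noise is assumed. As in robust smoothing [1], we fit the states along with the coefficients:

$$J_a(g)=\min_{x\in I^{N+p}}\frac{2}{\pi N}\sum_{t=1}^N\Bigl\{\rho_a(\tilde y_t-x_t)+\frac1a\,|x_t-u_t-g(\mathbf x_{t-1})|\Bigr\}. \tag{5.2}$$

Each outlier now enters a single bounded term.

A probability law $\mu$ on $I$-valued sequences is *exciting* in either of two cases.

- **(E1)** Almost every sequence is an orbit of $f$ of infinite rank.
- **(E2)** All finite-dimensional marginals have densities, so almost every sequence is free.

In case (E2) we take $\varepsilon_*=1/2$ and $\alpha_*=0$, whether or not $f$ is symmetric. A *window* of length $L$ is a block $(y_{j+1-p},\dots,y_{j+L})$. Let $\mu_L$ be the law of the initial window, and let $\hat\mu_L$ be the empirical law of the record's windows with $0\le j\le N-L$.

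For two sequences $x,y$ and $g\in B$, put
$$D_t=\{x_t-g(\mathbf x_{t-1})\}-\{y_t-f(\mathbf y_{t-1})\}.$$

**Lemma 5.1** (Local Lipschitz identification)**.** *Let $f$ be nondegenerate, $\mu$ exciting and $\alpha_*<\alpha<1$. There are $L$ and a relatively open set $\mathcal G\subset I^{L+p}$ with $\mu_L(\mathcal G)=1$ and the following property. For each compact subset of $\mathcal G$ there is $C_0$ such that*

$$\|g-f\|\le C_0\Bigl(\sum_{t\in T}|x_t-y_t|+\sum_{t=1}^L|D_t|\Bigr) \tag{5.3}$$

*for all $y$ in that subset, all $x\in I^{L+p}$ and $g\in B$, and all $T\subset\{1,\dots,L\}$ with $|T|\ge\alpha L$.*

*Proof.* Fix $\alpha'\in(\alpha_*,\alpha)$. Let $y^0$ be any $I$-valued orbit of infinite rank in case (E1), or any $I$-valued free sequence in case (E2). Both classes are closed under shifts. Proposition 4.1 or 4.3 gives $L_1$, independent of $y^0$, such that a variation with at least $\alpha'L_1$ zeros in a block of $L_1$ times is trivial at the end of that block.

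Divide $L=mL_1$ times into $m$ such blocks. Call a block *dense* if it contains at least $\alpha'L_1$ elements of $T$. At least $(\alpha-\alpha')m$ blocks are dense. The number of times with $\partial_pf(\mathbf y^0_t)=0$ is $o(L)$ uniformly in $y^0$, by Proposition 4.1(a) or by freeness. So for a fixed large $m$ there are two dense blocks, the later of which, $(j,j+L_1]$, satisfies

$$\partial_pf(\mathbf y_t^0)\ne0,\qquad j\le t<j+L_1. \tag{5.4}$$

It suffices to prove (5.3) near the initial window of $y^0$. The union of these neighborhoods is then $\mathcal G$, and a finite cover handles each compact subset.

Suppose the local bound fails. Then there are a fixed $T$ and sequences $y^n\to y^0$, $x^n\to x^0$ and $g^n\to g^0$ such that $g^n\ne f$ and the bracket in (5.3) is $o(\|g^n-f\|)$. The triple $(1,g^0-f,x^0-y^0)$ is a variation on the window, and it vanishes on $T$. The earlier dense block gives $g^0=f$ and $\mathbf x^0_j=\mathbf y^0_j$. Hence
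$$s_n=\|g^n-f\|+\|\mathbf x^n_j-\mathbf y^n_j\|\longrightarrow0.$$

Put $h^n=(g^n-f)/s_n$ and $\delta^n=(x^n-y^n)/s_n$. Then
$$\delta^n_t=\Gamma_{s_n,h^n}(\mathbf y^n_{t-1},\boldsymbol\delta^n_{t-1})+D^n_t/s_n,\qquad D_t^n/s_n\to0.$$
From time $j$ on, a subsequence converges to a variation $(0,h,\delta)$ that vanishes on $T$ and satisfies $\|h\|+\|\boldsymbol\delta_j\|=1$. The later dense block gives $h=0$ and $\boldsymbol\delta_{j+L_1}=0$. By (5.4), the linearized recurrence is invertible on that block. So $\boldsymbol\delta_j=0$, a contradiction. □

**Theorem 5.2** (Stable recovery up to the threshold)**.** *Let $f$ be nondegenerate, $\mu$ exciting, $0\le\varepsilon<\varepsilon_*$ and $\tau=(\varepsilon_*-\varepsilon)/4$. There are $L,N_0,C$ and a weak neighborhood $\mathcal U$ of $\mu_L$, depending only on $f,\mu,\varepsilon,I,B$, with the following property. For every record with $N\ge N_0$, $\hat\mu_L\in\mathcal U$ and $|O|\le\varepsilon N$, and every $a>0$,*

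$$J_a(f)\le\varepsilon+\sigma/a, \tag{5.5}$$

$$g\in B,\quad J_a(g)\le\varepsilon+2\tau\quad\Longrightarrow\quad\|g-f\|\le C(a+\sigma). \tag{5.6}$$

*In particular, if $a\ge\sigma/\tau$, every $\hat f\in B$ with $J_a(\hat f)\le\min_BJ_a+\tau$ satisfies $\|\hat f-f\|\le2Ca$.*

*Proof.* Taking $x=y$ in (5.2) gives (5.5), because $\rho_a(w)\le\min\{\pi/2,|w|/a\}$.

Apply Lemma 5.1 with $\alpha=\alpha_*+2\tau$. Choose an open set $\mathcal G'$ with compact closure in $\mathcal G$ and $\mu_L(\mathcal G')>1-\tau$. Let $\mathcal U$ be the set of laws that give $\mathcal G'$ mass greater than $1-\tau$, and put $N_0=2L/\tau$.

Let $x$ attain $J_a(g)\le\varepsilon+2\tau$. Choose $M$ with $(2/\pi)\arctan M\ge(\varepsilon+2\tau)/(\varepsilon+3\tau)$. At most $(\varepsilon+3\tau)N$ times have $|\tilde y_t-x_t|>Ma$. Removing these times and $O$ leaves a set $T$ with
$$|T|\ge(1-2\varepsilon-3\tau)N=(\alpha+3\tau)N.$$
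By (5.1) and (5.2),

$$\sum_{t\in T}|x_t-y_t|+\sum_{t=1}^N|D_t|\le N\{(M+\pi/2)a+\sigma\}. \tag{5.7}$$

All but $2L$ times belong to exactly $L$ of the intervals $(j,j+L]$ with $0\le j\le N-L$. Hence at least $|T|-2L-\alpha N\ge2\tau N$ of these intervals contain $\alpha L$ or more elements of $T$. At least $\tau N$ of the corresponding windows lie in $\mathcal G'$. Summing (5.3) over them and using (5.7) gives
$$\tau N\|g-f\|\le C_0LN\{(M+\pi/2)a+\sigma\}.$$
This proves (5.6). The final assertion follows from (5.5) and (5.6). □

For $\sigma>0$, the choice $a=\sigma/\tau$ gives error $O(\sigma)$. This order cannot be improved for general noise of size (5.1), since the same record arises from every $g$ within a small multiple of $\sigma$ of $f$, with noise level at most $2\sigma$. For $\sigma=0$ the minimizers converge to $f$ as $a\to0$, in contrast with Proposition 4.4.

The condition on $\hat\mu_L$ concerns only the underlying states. It holds almost surely for long records drawn from an ergodic exciting law, with any measurement errors and outliers. By Proposition 2.1, for almost every $f$, each nonatomic invariant probability measure on $I^p$ gives a law satisfying (E1).

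The driven example of [16, Proposition 6.4] falls under (E2). Its stationary laws converge, by contraction, to the law driven by the inputs alone as the innovation width tends to zero. For small innovations and long records, the theorem therefore covers every output contamination fraction below $1/2$ in that example.

5.2. **Enclosures and model comparison.** Sensitive dependence on the initial state does not enter the cost of minimizing (5.2).

**Proposition 5.3** (Linear cost in the record length)**.** *For fixed $I$ and $B$, an enclosure of $\min_BJ_a$ of width $\eta$, with a feasible upper point, can be computed with $O\bigl(N\{1+C_1/(\eta a)\}^{p+q+1}\bigr)$ arithmetic and arctangent operations. The constant $C_1$ depends only on $I,B,p,d$.*

*Proof.* The expression minimized in (5.2) is Lipschitz in the maximum norm of $(g,x)$. Its Lipschitz constant is $O(1/a)$, independently of $N$ and the data. Restricting all coordinates to a grid of mesh proportional to $\eta a$ therefore raises the minimum by at most $\eta$.

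For each grid value of $g$, each summand involves only $p+1$ consecutive states. Dynamic programming over the last $p$ states gives the grid minimum at the stated cost. □

**Corollary 5.4** (Certified selection under contamination)**.** *Consider finitely many compact coefficient boxes $B_m$. Suppose each is either a subset of $B$, or a box in any polynomial lag dictionary that contains $f$. Under the assumptions of Theorem 5.2, there is $a_0>0$ such that the following holds whenever $0<a\le a_0$ and $\sigma\le\tau a$. An enclosure of $\min_{B_m}J_a$ of width at most $\tau$ has upper endpoint at most $\varepsilon+2\tau$ if and only if $f\in B_m$.*

*Proof.* If $f\in B_m$, the choice $x=y$ bounds the minimum by $\varepsilon+\tau$, as in (5.5). Each remaining box is a subset of $B$ at positive distance from $f$. Choose $2Ca_0$ smaller than all these distances and apply (5.6). □

Selecting the accepted candidate with the fewest coefficients thus returns a smallest correct model. The required enclosure width does not depend on $N$.

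## 6. Conclusion

For a nondegenerate polynomial recurrence and an orbit of infinite rank, the tolerable fraction of outliers does not decrease with the lag order. It equals $1/2$, or $1/4$ under a reflection symmetry. The one-step arctangent criterion can fail much earlier. The same loss applied to fitted states reaches the threshold on long, bounded, exciting records, with error proportional to the noise.

The result has three limitations. First, the constants in Theorems 4.2 and 5.2 come from compactness, and we give no numerical bounds for them. Second, the enclosure cost is linear in $N$ but exponential in the number of coefficients. Third, condition (N1) is a restriction of the method, and it excludes examples such as the delayed logistic recurrence $\kappa\xi_1(1-\xi_2)$. The threshold for such recurrences is not determined here.
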